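# Undecidability, over an explicit field, of the continuous-time Lur'e problem and of momentum flows under the strict Regularity Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under the Regularity Condition (RC) of phase retrieval, a momentum method is a linear system in feedback with a sector-bounded nonlinearity, and Linear Matrix Inequalities (LMIs) give sufficient conditions for its convergence. In continuous time, finding an exact condition is the absolute stability problem of Lur'e and Postnikov. This paper proves that this problem is undecidable for one scalar, time-invariant nonlinearity in an open bounded sector. The plants are strictly proper and of a fixed, large order. Their coefficients are algebraic over $\mathbb Q(\pi,e^\pi)$, so they can be represented and compared exactly. For the same coefficient field, it is undecidable whether a momentum flow converges for every univariate loss satisfying the strict RC$(\mu,\lambda)$, when $\mu\lambda<1$ is sufficiently close to 1. No effective hierarchy of certificates is complete for either problem.**

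## I. Introduction

This paper asks whether the convergence of momentum methods under the Regularity Condition can be characterized exactly. The condition comes from phase retrieval, where a signal $z_*$ is recovered from the magnitudes $|\langle a_i,z_*\rangle|$ by minimizing a nonconvex loss [1]. We use its strict, global form in one variable.

*Definition 1:* Let $\mu,\lambda>0$ and $\mu\lambda<1$. A loss $\ell:\mathbb R\to\mathbb R$ with locally Lipschitz derivative satisfies the strict RC$(\mu,\lambda)$ at $z_*$ if

$$\ell'(z)(z-z_*)>\frac\mu2\,\ell'(z)^2+\frac\lambda2\,(z-z_*)^2\quad\text{for all }z\ne z_*. \tag{1}$$

The continuous-time Heavy-ball method [2] is $\ddot z+\beta\dot z+\alpha\ell'(z)=0$. With more momentum variables we obtain a general *momentum flow*

$$\dot\phi=\mathsf A\phi+\mathsf B\,\ell'(z),\qquad z=C\phi, \tag{2}$$

where $\mathsf A\phi_*=0$ and $C\phi_*=1$ for some vector $\phi_*$. The flow *converges* for $\ell$ if the equilibrium $z_*\phi_*$ is globally asymptotically stable.

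Xiong, Chi, Hu and Zhang [3], [4], following Lessard, Recht and Packard [5], treated RC as a quadratic constraint in a feedback loop. They obtained LMIs and analytical parameter regions that suffice for the convergence of discrete-time momentum methods. For (2), the corresponding loop is the Lur'e system

$$\dot\xi=A\xi-Bu,\qquad y=C\xi,\qquad u=\varphi(y). \tag{3}$$

It is *absolutely stable in the sector $(0,k)$* if the origin is globally asymptotically stable for every locally Lipschitz $\varphi$ with $0<\varphi(y)/y<k$ for $y\neq0$.

The search for an exact test goes back to Lur'e and Postnikov in 1944 [6]; see [7]. Stability for all linear $\varphi$ is not sufficient [8], and Popov's criterion [9] is not necessary [10]. Recently, Kharitenko [11] showed that the O'Shea–Zames–Falb test is not necessary for monotone nonlinearities in discrete time. Each of these results rules out a particular test. Undecidability is known for arbitrary switching between two matrices [12] and for systems with many saturations [13]. Both results concern discrete time.

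The goal of this paper is to rule out every effective exact test for (3), over an explicit coefficient field. The difficulty is that an oscillating output crosses the same levels in every cycle, so one time-invariant $\varphi$ cannot imitate arbitrary switching. Our key observation is that freedom remains at the turning points. A narrow bump of $\varphi$ at the height of one peak acts strongly on that peak and weakly on the others, as in grazing impacts [14]. The nonlinearity can therefore apply a generic pattern of small nonnegative impulses. This turns absolute stability into the nonnegativity of a quadratic form on nonnegative signals, and we encode an undecidable problem in that form.

## II. Convergence analysis

Let $\mathbb F$ be the field of real numbers algebraic over $\mathbb Q(\pi,e^\pi)$. The numbers $\pi$ and $e^\pi$ are computable and algebraically independent [15]. Hence elements of $\mathbb F$ have finite descriptions, and arithmetic, equality and order in $\mathbb F$ are computable.

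As in [12], we start from probabilistic automata. For a word $w$ over $\{1,2\}$, possibly empty, let $M_w$ be the corresponding product of two matrices $M_1,M_2$. Throughout, $J\in[-1,1]^{56\times56}$. Call $J$ *good* if $\operatorname{tr}(M_wJ)\ge0$ for every $w$, and *bad* otherwise.

*Lemma 1:* There are entrywise nonnegative rational $56\times56$ matrices $M_1,M_2$, with zero diagonals and spectral norms at most $1/2$, for which it is undecidable whether a given rational $J$ is good.

*Proof:* Rote [16, Theorem 1(d)] gives fixed rational stochastic $28\times28$ matrices $P_1,P_2$ for which the following is undecidable: given a rational probability vector $p$, is $p^TP_we_1>1/28$ for some $w$? Allowing the empty word is harmless, since the question for nonempty words splits according to the first letter. Put $J_0=(\mathbf 1/28-e_1)p^T$ and

$$M_t=\frac1{12}\begin{bmatrix}0&P_t\\P_t&0\end{bmatrix},\qquad J=\frac12\begin{bmatrix}J_0&J_0\\J_0&J_0\end{bmatrix}.$$

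Then $\operatorname{tr}(M_wJ)=12^{-|w|}(1/28-p^TP_we_1)$. ∎

We fix these matrices. The following reduction is proved in Sections III and IV.

*Theorem 1:* There are an invertible matrix $A$, a vector $B$ and an affine map $J\mapsto C_J$, all with coefficients in $\mathbb F$, and rationals $k_0,\gamma_0>0$, such that $-C_JA^{-1}B=\gamma_0$ and the following hold for (3) with $C=C_J$.

1) If $J$ is good, the system is absolutely stable in $(0,k_0)$.
2) If $J$ is bad, then for every $k>0$ there is a smooth $\varphi$, with $\varphi(y)/y$ in a compact subset of $(0,k)$, for which the system has a nonconstant periodic solution.

*Theorem 2:* The following problems are undecidable for systems of a certain fixed order with coefficients in $\mathbb F$.

1) For any fixed rational $k>0$: is (3) absolutely stable in $(0,k)$?
2) For any fixed rational $\mu,\lambda>0$ with $\mu\lambda<1$ sufficiently close to 1: does (2) converge for every univariate loss satisfying the strict RC$(\mu,\lambda)$?

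In each case, any algorithm that certifies only positive instances fails to certify some positive instance, even if it is allowed to run forever.

*Proof:* For 1), multiply $B$ by $k_0/k$ and use Lemma 1 and Theorem 1.

For 2), let $L_\pm=(1\pm\sqrt{1-\mu\lambda})/\mu$. Condition (1) says $L_-<\ell'(z)/(z-z_*)<L_+$. Equivalently,

$$\varphi(y)=\frac{\ell'(z_*+y)/L_--y}{\gamma_0}$$

lies in the sector $(0,k)$ with $k=(L_+/L_--1)/\gamma_0$. We have $k\le k_0$ when $\mu\lambda$ is close to 1. Take

$$\mathsf A=A+\frac{BC_J}{\gamma_0},\qquad \mathsf B=-\frac{B}{\gamma_0L_-},\qquad \phi_*=-\frac{A^{-1}B}{\gamma_0}.$$

Then $\mathsf A\phi_*=0$ and $C_J\phi_*=1$, and $\xi=\phi-z_*\phi_*$ transforms (2) into (3).

Finally, a bad $J$ can be recognized by enumerating words. Running this search alongside a complete certifier would contradict Lemma 1. ∎

*Remark 1:* The last assertion covers every effectively generated sequence of LMIs or polynomial Lyapunov conditions. Part 2) also holds for separable losses on $\mathbb R^n$, because the flow acts on each coordinate separately. We make no claim for general losses with $n\ge2$, for closed sectors, or for plants restricted to rational coefficients.

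## III. Construction of the kernel

An *exponential polynomial* is a real function on $[0,\infty)$ that is a finite combination of terms $t^je^{\nu t}$ with $\operatorname{Re}\nu<0$. We extend it evenly to $\mathbb R$ when it is used as a symmetric kernel, and write

$$\hat h(\omega)=\int_{\mathbb R} h(t)e^{-\mathrm i\omega t}dt,\qquad \mathcal H(U)=\iint h(t-t')U(t)U(t')\,dt\,dt'.$$

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and all parameters chosen in this section, are uniform in $J$.

*Proposition 1:* There is an exponential polynomial $h$, affine in $J$, whose Laplace transform has a fixed denominator and is defined over $\mathbb F$, with the following properties.

(a) $h(0)=1$, and $\ddot h>0$ on $[0,2\pi]$. Moreover $\hat h(1)=\hat h'(1)=0$, and $\hat h(\omega)>0$ for $|\omega|\ge3/2$.

(b) If $J$ is good, every continuous, compactly supported $U\ge0$ satisfies

$$\mathcal H(U)\gtrsim\iint_{|t-t'|\le10}(t-t')^2U(t)U(t')\,dt\,dt'.$$

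(c) If $J$ is bad, some finitely supported sequence $x\ge0$ has $\sum_{i,j}h(2\pi(i-j))x_ix_j<0$.

### A. A quadratic form that detects bad matrices

*Lemma 2:* There is a quadratic form

$$Q(x)=\sum_{i,i'\in I}\ \sum_{n,n'\in\mathbb Z}Q_{ii'}(n-n')\,x_{i,n}x_{i',n'},$$

with $I$ finite, that is nonnegative on all finitely supported $x\ge0$ if and only if $J$ is good. The coefficients $Q_{ii'}(n)=Q_{i'i}(-n)$ are rational affine functions of $J$ and vanish for $|n|>1$. Also $Q_{ii}(\pm1)=0$, and $Q_{ii}(0)\ge0$ is independent of $J$.

*Proof:* The variables at time $n$ are scalars $\alpha_n,\beta_n$ and the entries of four matrices $X_n^1,X_n^2,Y_n^1,Y_n^2$. Let $X_n=X_n^1+X_n^2$ and $Y_n=Y_n^1+Y_n^2$. Let $\nu_n^t$ be the sum of all entries of $X_n^t$ and $Y_n^t$. Using Frobenius norms and inner products, define

$$R_n=X_{n+1}-\sum_tM_tX_n^t-\alpha_n\mathrm I,\qquad S_n=Y_n-\sum_tM_t^TY_{n+1}^t-\beta_n\mathrm I,$$

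$$Q=K_0\mathcal P+\sum_n\big(\beta_n\operatorname{tr}(X_{n+1}J)-\langle Y_n,R_nJ\rangle\big), \tag{4}$$

where $\mathcal P=\sum_n(\|R_n\|^2+\|S_n\|^2+\nu_n^1\nu_n^2)$ and $K_0$ is a large integer. The zero diagonals of $M_t$ give $Q_{ii}(\pm1)=0$. The other claims about the coefficients are immediate.

Given nonnegative variables, choose $t_n$ to maximize $\nu_n^t$. On square-summable matrix sequences let $(\mathcal TZ)_n=Z_n-M_{t_n}Z_{n-1}$. This operator commutes with right multiplication by $J$, and $\|\mathcal T^{-1}\|\le2$. Put $\tilde X_n=X_{n+1}$ and

$$\tilde R=\mathcal T\tilde X-\alpha\mathrm I,\qquad \tilde S=\mathcal T^*Y-\beta\mathrm I.$$

Both $\|\tilde R_n-R_n\|$ and $\|\tilde S_{n-1}-S_{n-1}\|$ are at most $\min_t\nu_n^t$, while $\|Y_n\|\le2\max_t\nu_n^t$. Thus $\|\tilde R\|^2+\|\tilde S\|^2\lesssim\mathcal P$. Up to $O(\mathcal P)$, the sum in (4) equals

$$\langle\beta\mathrm I,\tilde XJ\rangle-\langle Y,\tilde RJ\rangle=\sum_{n'\le n}\alpha_{n'}\beta_n\operatorname{tr}(M_{t_n}\cdots M_{t_{n'+1}}J)-\langle\tilde S,\mathcal T^{-1}\tilde RJ\rangle.$$

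The last term is $O(\mathcal P)$. Hence $Q\ge0$ for all good $J$ once $K_0$ is large.

If $\operatorname{tr}(M_wJ)<0$, choose letters $t_n$ with $M_{t_m}\cdots M_{t_1}=M_w$. Let $\alpha$ and $\beta$ be unit pulses at $0$ and $m$. Solve $\tilde R=\tilde S=0$, and assign all of $X_n,Y_n$ to the letter $t_n$. These variables are nonnegative and square-summable, and they give $Q=\operatorname{tr}(M_wJ)$. A long truncation also has $Q<0$. ∎

### B. Placing the variables on one line

We need a scalar kernel, and an exponential polynomial cannot have finite range. We therefore add copies of each variable, which will cancel its tails.

Rename $x_{i,n}$ as $x_{i0,n}$ and introduce $x_{il,n}$ for $1\le l\le10^4$. The pair $(i,l)$ is the *type* of a variable. Variables with the same $(i,n)$ form a *family*. Choose a rational $\eta>0$ with $3\eta|Q_{ii'}(n)|\le1/100$ for all coefficients, and set

$$\vartheta_i=\frac{\sqrt{1-\eta Q_{ii}(0)}}{100},\qquad D_{il,n}=x_{il,n}-\vartheta_ix_{i0,n},\qquad V(x)=\sum_{i,n}\sum_{l\ge1}D_{il,n}^2.$$

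Every diagonal coefficient of $V+\eta Q$ is 1. A family with at most two nonzero members contributes to $V$ at least half the sum of their squares. With $D'$ formed from a second array $x'$, define

$$\mathcal B(x,x')=\sum_{i,n}\sum_{l\ge1} D_{il,n}D'_{il,n}+\eta\sum_{i,i',n,n'}\frac{Q_{ii'}(n-n')}{\vartheta_i\vartheta_{i'}}D_{i1,n}D'_{i'2,n'}.$$

Then $|\mathcal B(x,x')|\lesssim\sqrt{V(x)V(x')}$.

Following the distinct-differences device used for circulant graphs [17], assign distinct powers of 4 to the types. Let $\Sigma$ be their set and $N=10\max\Sigma$. Place $x_{il,n}$ at its power plus $nN$, moved by $-3N$ if $l=1$ and by $3N$ if $l=2$. Put $\mathcal D=\Sigma-\Sigma+N\mathbb Z$.

For variables of distinct types, the difference of positions determines both types and $n-n'$. For equal types, the coefficient in $\mathcal B$ is $1_{n=n'}$. Consequently each coefficient of $\mathcal B$ has the form $f(d)$, where $d$ is the first position minus the second, and $f$ is supported in $\mathcal D\cap[-8N,8N]$.

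The terms by which $\mathcal B$ differs from the symmetric bilinear form of $V+\eta Q$ have $l=1$ in the first argument or $l=2$ in the second. They all have $d<0$. Therefore $f(|d|)$ is the kernel of $V+\eta Q$.

Let $\rho$ be a large negative integer power of $e^\pi$, and put

$$\Theta(t)=\rho^t\prod_{j=1}^8(1-t^2/j^2),\qquad \kappa_d^{(m)}=f(|d|)+2^{m-8}\Theta(m)f(|d|-mN)\quad(m\ge9).$$

The kernel $f(|d|-mN)$ represents $2\mathcal B(x',x)$, where $x'$ is a shift of $x$. Moreover $2^m\Theta(m)\to0$ uniformly in $m\ge9$ as $\rho\to0$. We may thus fix $\rho$ so that, for every $m\ge9$:

- $\kappa_0^{(m)}=1$, and the sum of $|\kappa_d^{(m)}|$ over the nonzero $d$ in any residue class modulo $N$ is at most $1/50$;
- for good $J$, the form with kernel $\kappa^{(m)}$ is at least $V(x)/2$ on nonnegative arrays $x$.

Since $\Theta$ vanishes at $\pm1,\dots,\pm8$, we also have

$$\kappa_d:=\sum_{m\ge9}2^{8-m}\kappa_d^{(m)}=\sum_{m\in\mathbb Z}\Theta(m)f(|d|-mN). \tag{5}$$

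We must now control masses placed at arbitrary real points. Call a set $a+\Sigma$ or $a-\Sigma$ in $\mathbb Z_N$ a *frame*.

*Lemma 3:* If $T\subset\mathbb Z_N$ and $T-T\subset\Sigma-\Sigma$, then $T$ lies in a frame. The frame is unique if $|T|\ge3$.

*Proof:* Translate so that $0\in T$. Every other element is uniquely $s-s'$ with $s\ne s'$ in $\Sigma$. Two distinct such elements satisfy $(s_1-s_1')-(s_2-s_2')=s_3-s_3'$. Base-4 expansion gives equality of the multisets $\{s_1,s_2',s_3'\}$ and $\{s_1',s_2,s_3\}$, so $s_1=s_2$ or $s_1'=s_2'$. Hence all the elements share their first term, or all share their second term. With at least two nonzero elements, exactly one alternative holds, and it determines the frame. ∎

Let $\Lambda_m=(m+8)N$, which bounds the range of $\kappa^{(m)}$. Define

$$\psi_m(t)=\begin{cases}\kappa_d^{(m)}&\text{if }|t-d|<1/4\text{ for some }d\in\mathcal D,\\ 1_{\{|t|\le20\Lambda_m\}}&\text{otherwise.}\end{cases}$$

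*Lemma 4:* If $J$ is good, then $\sum_{a,b}\psi_m(t_a-t_b)x_ax_b\ge0$ for all finite sets of real points $t_a$ and masses $x_a\ge0$.

*Proof:* Write $\Lambda=\Lambda_m$. We use the mass-transfer argument of Motzkin and Straus [18]. Minimize the form on the simplex, and take a minimizer of smallest support. If two support points had $\psi_m(t_a-t_b)=1$, the form would be affine under transfer of mass between them, and the support could be reduced. Thus each difference of distinct support points of size at most $20\Lambda$ is within $1/4$ of a nonzero element of $\mathcal D$.

Order the support and round each consecutive gap, obtaining distinct integer positions. Rounding is additive for triples of diameter at most $20\Lambda$, because the three errors total less than 1. Also, each original gap is at most twice the rounded gap. The value of the form is therefore its value with kernel $\kappa^{(m)}$ on the integer positions, and all their differences of size at most $10\Lambda$ lie in $\mathcal D$.

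Call a point *framed* if the points within $2\Lambda$ of it occupy at least three residues. Lemma 3 assigns it a unique frame. Two framed points within $\Lambda$ have the same frame, by Lemma 3 applied to the union of their neighborhoods. Group the framed points by frame. Different groups do not interact. After translation and possibly reflection, each group is a nonnegative array, so it contributes at least $V/2$.

Call a point *exposed* if it is within $\Lambda$ of an unframed point. The points within $\Lambda$ of an exposed point occupy at most two residues. Families have diameter less than $7N<\Lambda$, so the family of an exposed framed point has at most two nonzero members. Hence the groups, together with the diagonal terms of the unframed points, contribute at least $\frac14\sum_{\rm exposed}x_a^2$.

Every remaining nonzero term joins two exposed points. Using $2x_ax_b\le x_a^2+x_b^2$, their total absolute value is at most $\frac2{50}\sum_{\rm exposed}x_a^2$. ∎

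### C. Proof of Proposition 1

Let $\psi=\sum_{m\ge9}2^{8-m}\psi_m$. It equals $\kappa_d$ within $1/4$ of $d\in\mathcal D$, and it decays exponentially. For $t\ge0$ set

$$h_1(t)=\sum_df(d)\,\Theta\Big(\frac{t-d}N\Big)\frac1N\sum_{j=0}^{N-1}\cos\frac{2\pi j(t-d)}N,\qquad h_2=h_1-\dot h_1\,\frac{\sin2\pi t}{2\pi}.$$

By (5), $h_2(d)=\kappa_d$ and $\dot h_2(d)=0$ at every integer $d\ge0$. Choose a rational $\sigma>0$ such that $\psi,h_2,\ddot h_2$ are $O(e^{-\sigma t})$. The even trigonometric polynomial

$$\Pi(t)=\prod_{r\in\Sigma-\Sigma}\sin^2\frac{\pi(t-r)}N$$

is comparable to $\operatorname{dist}(t,\mathcal D)^2$. For a large integer $K_1$, Taylor's theorem shows that

$$h_3(t):=h_2(t)+K_1\Pi(t)(1+2\sigma t)e^{-\sigma t}\ \ge\ \psi(t)+\Pi(t)e^{-\sigma t}\qquad(t\ge0). \tag{6}$$

The added term has positive second and third derivatives at $0$. We may therefore also assume $\ddot h_3(0)\ge1$ and $\dddot h_3(0+)\ge1$, while $\dot h_3(0)=0$. Integration by parts shows that the rational function $\hat h_3$ equals $2\dddot h_3(0+)\omega^{-4}+O(\omega^{-6})$ at infinity.

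For a large integer $K$, let $h_4(t)=h_3(t/(2\pi K))$. Then $\hat h_4(\omega)\asymp K^{-3}\omega^{-4}$ for $|\omega|\ge1$, and $\hat h_4'(1)=O(K^{-3})$. Also $\ddot h_4\gtrsim K^{-2}$ on $[0,2\pi]$. The functions

$$p_\pm(t)=\big(1-\cos((1\pm1/K)t)\big)e^{-|t|/K}$$

are nonnegative and vanish on $2\pi K\mathbb Z$. Since $e^{-a|t|}$ has transform $2a/(a^2+\omega^2)$,

$$\hat p_\pm(1)=-\tfrac K2+O(K^{-1}),\qquad \hat p_\pm'(1)=\mp\tfrac{K^2}2+O(K^{-1}),$$

and $\hat p_\pm(\omega)=O(K^{-1}\omega^{-4})$ for $|\omega|\ge3/2$.

Put $h=h_4+\tau_+p_++\tau_-p_-$. The equations $\hat h(1)=\hat h'(1)=0$ determine $\tau_\pm$. These are affine in $J$, positive, and of order $K^{-4}$. Thus (a) holds for large $K$, which we now fix. All coefficients and exponents used are algebraic over $\mathbb Q(\pi,e^\pi)$.

For good $J$, Lemma 4 and (6) show that the continuous kernel $h_3-\Pi e^{-\sigma|t|}$ has a nonnegative form on finite sets of nonnegative masses. Riemann sums extend this to $U\ge0$. Rescaling and using $p_\pm\ge0$ gives (b).

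For bad $J$, take $x\ge0$ with $Q(x)<0$ and set $x_{il,n}=\vartheta_ix_{i0,n}$. Then $V$ and all terms involving $\mathcal B$ vanish, so the form with kernel $\kappa$ equals $\eta Q(x)$. Since $h(2\pi Kd)=\kappa_d$ on $\mathcal D$, this gives (c). ∎

## IV. Analytical Result

We now prove Theorem 1. Since $\hat h(1)=0$, the function

$$g(t)=\int_0^th(s)\cos s\,ds\qquad(t\ge0)$$

is an exponential polynomial. Write $g(t)=C_se^{A_st}B_s$, with a fixed Hurwitz matrix $A_s$, a fixed $B_s$, and $C_s$ affine in $J$. Choose an integer $\gamma_0>0$ such that $\gamma=\gamma_0-\int_0^\infty g\ge1$ for all $J$. Our plant is

$$\ddot q+q=-\gamma u,\qquad \dot\chi=A_s\chi-B_su,\qquad y=q+C_s\chi. \tag{7}$$

In the state $(q/\gamma,\dot q/\gamma,\chi)$ it has the form required by Theorem 1. Its transfer function from $-u$ to $y$ is

$$G(s)=\frac\gamma{s^2+1}+\int_0^\infty g(t)e^{-st}dt,\qquad G(0)=\gamma_0.$$

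Let $\Phi(y)=\int_0^y\varphi$. Since $C_sB_s=g(0)=0$, the Lur'e–Postnikov energy satisfies

$$E=\frac{q^2+\dot q^2}{2\gamma}+\Phi(y),\qquad \dot E=u\,C_sA_s\chi. \tag{8}$$

### A. Convergence for good matrices

Let $J$ be good and let $\varphi$ lie in the sector $(0,k)$, with $k$ small. Constants in this subsection are also independent of $k$, $\varphi$ and the trajectory.

Put $R=\sqrt{q^2+\dot q^2}$. Choose a Euclidean norm and a new constant $\sigma>0$ with $\frac d{dt}\|\chi\|\le-\sigma\|\chi\|+O(|u|)$. We have $|\dot R|\lesssim|u|\lesssim k(R+\|\chi\|)$. Hence the cone $\|\chi\|\le\sqrt kR$ is forward invariant. Outside it, $\|\chi\|$ decreases exponentially and $R<\|\chi\|/\sqrt k$. It remains to study trajectories in the cone.

*Lemma 5:* Put $b=\int_{-1/2}^{1/2}|\varphi|$. For good $J$ and sufficiently small $k$, any trajectory in the cone with $2\le R\le8$ on $[0,T]$ satisfies

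$$E(T)\le E(0)+O(k)-c\,b^3T,$$

where $c>0$ is a constant.

*Proof:* Write $y=r\cos\theta$, $\dot y=-r\sin\theta$ and $F=\ddot y+y$. Then $1\le r\le9$ and

$$|\dot r|+|\dot\theta-1|\lesssim|F|\lesssim|u|+\|\chi\|\lesssim\sqrt k.$$

Discarding bounded intervals at the two ends costs $O(k)$, so assume $y(0)=y(T)=0$. The zeros of $y$ divide $[0,T]$ into half-cycles $I_1,I_2,\dots$ of length $\pi+O(\sqrt k)$. Each has one turning point $t_j$, of height $a_j=|y(t_j)|\ge1$. On $I_j$,

$$|\dot y|\asymp|\sin\theta|\asymp|t-t_j|\asymp\sqrt{a_j-|y|}. \tag{9}$$

Let $m_j,w_j,s_j$ be the integrals of $|u|$, $|u||t-t_j|$ and $|u|(t-t_j)^2$ over $I_j\cap\{|y|\ge1/2\}$. Put

$$n_j=m_j+b\lesssim k,\qquad \bar n_j=e^{-\sigma j}+\sum_ie^{-\sigma|i-j|}n_i.$$

Then

$$\int_{I_j}|u|\lesssim n_j,\qquad \int_{I_j}|u\sin\theta|\lesssim w_j+b,\qquad \int_{I_j}|F|\lesssim\bar n_j. \tag{10}$$

Call a quantity *negligible* if it is $O(k+\mathcal E)$, where, for a small constant $\sigma'>0$,

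$$\mathcal E=\sum_{i,j}e^{-\sigma'|i-j|}(w_i+b)n_j^2+\sum_jn_j^4.$$

By the arithmetic–geometric mean inequality, this covers sums of products $(w_i+b)n_j\bar n_l$ or $n_in_j\bar n_l\bar n_{l'}$ whose weights decay at a fixed exponential rate in the diameter of the index set.

*Step 1: splitting the energy change.* Primes on $u,\theta,U$ denote values at $t'$. By (8) and variation of constants,

$$E(T)-E(0)=-\frac12\iint_{[0,T]^2}h(t-t')\cos(t-t')\,uu'+O(k).$$

Let $\delta=\theta-\theta'-(t-t')$, which is bounded by a constant times the integral of $|F|$ between $t'$ and $t$. We have

$$|\cos(t-t')-\cos(\theta-\theta')|\le(|\sin\theta|+|\sin\theta'|)|\delta|+\delta^2.$$

Define $U=u\cos\theta=uy/r\ge0$ and $W=u\sin\theta$, extended by zero outside $[0,T]$. By (10),

$$E(T)-E(0)=-\tfrac12\mathcal H(U)-\tfrac12\mathcal H(W)+\text{negligible}. \tag{11}$$

*Step 2: the term $\mathcal H(W)$.* This step uses the time invariance of $\varphi$. Let $\Psi=\Phi(y)/r$, which vanishes at $0$ and $T$, and extend it by zero. Then $W=-\dot\Psi-\Psi\dot r/r$, and $\Psi\lesssim w_j+b$ on $I_j$. So $\mathcal H(W)-\mathcal H(\dot\Psi)$ is negligible.

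Proposition 1(a) gives $-\omega^2\hat h(\omega)\lesssim\sin^2(\pi\omega)/(1+\omega^2)$. With $Z(t)=\Psi(t+2\pi)-\Psi(t)$, Parseval's identity yields

$$-\mathcal H(\dot\Psi)\lesssim\iint e^{-|t-t'|}|Z(t)||Z(t')|\,dt\,dt'. \tag{12}$$

Consider $I_j$ other than the last three half-cycles. Since $\ddot y+y=F$, both $y$ and $r$ change by at most some $\Delta\lesssim\min(\bar n_j,\sqrt k)$ between $t\in I_j$ and $t+2\pi$. For a level $\zeta$, we bound the measure of the set of $t\in I_j$ for which $\zeta$ lies between $y(t)$ and $y(t+2\pi)$.

If $|\zeta|\le1/2$, this measure is $O(\Delta)$. If $|\zeta|>1/2$, any such $t$ has $t+2\pi\in I_{j+2}$. Let $l\in\{j,j+2\}$ index the higher peak. The set is empty unless $|\zeta|\le a_l$ and $\zeta$ has the sign of that peak. It lies in a translate of $\{t\in I_l:|y-\zeta|\le\Delta\}$, so by (9) its measure is $O(\Delta/\sqrt{a_l-|\zeta|})$.

Integrating these bounds against $|\varphi(\zeta)|\,d\zeta$ and using (9) again gives

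$$\int_{I_j}|Z|\lesssim(n_j+n_{j+2})\bar n_j.$$

The end intervals contribute $O(k^2)$ to (12). Hence $\mathcal H(W)$ is bounded below by a negligible quantity.

*Step 3: the term $\mathcal H(U)$ absorbs the errors.* For every half-cycle but the last, let

$$\mathcal M_j=\iint_{(I_j\cup I_{j+1})^2}(t-t')^2UU'.$$

Proposition 1(b) gives $\mathcal H(U)\gtrsim\sum_j\mathcal M_j$. Put $b_1=\int_{-1/2}^{1/2}\zeta\varphi(\zeta)\,d\zeta$. By (9), each level is crossed on both sides of $t_j$ at comparable speeds, so each side carries a fixed fraction of $m_j$ and of $s_j$. Likewise, one of $I_j,I_{j+1}$ carries $U$-mass $\gtrsim b_1$ in each of its two end parts where $|y|\le1/2$. Pairing times separated by a turning point gives

$$\mathcal M_j\gtrsim m_js_j+m_jb_1+b_1^2.$$

Cauchy–Schwarz gives $w_j^2\le m_js_j$. For every $v>0$, the sector bound gives $m_j\lesssim kv+s_j/v^2$ and $b\le kv^2+b_1/v$. Optimizing $v$ yields $m_j^3\lesssim k^2s_j$ and $b^3\lesssim kb_1^2$. Therefore

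$$w_j^2\lesssim\mathcal M_j,\qquad b^3\lesssim k\mathcal M_j,\qquad n_j^4\lesssim k^2\mathcal M_j,$$

$$bm_j^2=(b^3m_j^2)^{1/3}(m_j^4)^{1/3}\lesssim k\mathcal M_j,\qquad w_in_j^2\lesssim k(\mathcal M_i+\mathcal M_j).$$

Thus $\mathcal E\lesssim k+k\sum_j\mathcal M_j$. For small $k$, (11) gives $E(T)-E(0)\le O(k)-c\sum_j\mathcal M_j$. Since $\mathcal M_j\gtrsim b^3$, the lemma follows. ∎

The sector is invariant under rescaling the state. In the cone, $E=(1+O(k))R^2/(2\gamma)$, so Lemma 5 prevents a passage from $R=2$ to $R=4$. By rescaling, $R(t')\le2R(t)$ whenever $t'\ge t$. Together with the decay outside the cone, this proves Lyapunov stability.

If $R$ did not tend to zero, we would have $0<\limsup R\le2\liminf R$. Rescale so that $\liminf R=3$. Lemma 5 then applies on arbitrarily long intervals with a fixed $b>0$, contradicting $E\ge0$. This proves Theorem 1(1).

### B. Periodic solutions for bad matrices

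Fix a bad $J$ and $k>0$. We use harmonic balance with a fixed-point correction, in the spirit of [19]. Constants may now depend on $J$.

*Step 1: the impulse pattern.* For a large prime $P$, define on $\mathbb Z_P$

$$\mathsf h_j=\sum_{n\equiv j}h(2\pi n),\qquad \mathsf g_j=\sum_{n\ge0,\ n\equiv j}g(2\pi n),\qquad \mathsf Q(x)=\sum_{i,j}\mathsf h_{i-j}x_ix_j.$$

By Proposition 1(c) and $h(0)=1$, the form $\mathsf Q$ takes both signs on the open positive orthant. Its rank is at least 3, because three widely separated indices give a principal submatrix close to the identity. Also

$$g(0)=0<\int_0^{2\pi}\ddot h(t)(1-\cos t)\,dt=g(2\pi),$$

so $\mathsf g$ is not constant. As $P$ is prime, the $P$ linear forms $(\mathsf g*x)_j$ are distinct.

A segment along which $\mathsf Q$ changes sign contains a simple zero. Near that point the zero set is a smooth hypersurface. It cannot lie in finitely many hyperplanes, since $\mathsf Q$ would then have a linear factor and rank at most 2. Hence there is $x^\circ>0$ with $\mathsf Q(x^\circ)=0$, $\nabla\mathsf Q(x^\circ)\ne0$ and

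$$\Gamma:=\min_{i\ne j}|(\mathsf g*x^\circ)_i-(\mathsf g*x^\circ)_j|>0.$$

Choose a short segment $x^\tau>0$, $\tau\in[-1,1]$, through $x^\circ$, with $\mathsf Q(x^{-1})<0<\mathsf Q(x^1)$.

*Step 2: the linear response.* Use the time variable $s=\Omega t$, with $\Omega$ near 1. For a $2\pi P$-periodic function $u=\sum_{\nu\in\mathbb Z/P}u_\nu e^{\mathrm i\nu s}$, where $\nu$ runs over the multiples of $1/P$, put

$$\mathcal G_\Omega u=\sum_{\nu\ne\pm1}G(\mathrm i\Omega\nu)u_\nu e^{\mathrm i\nu s}.$$

Since $G(\mathrm i\omega)=-(\gamma+1)\omega^{-2}+O(|\omega|^{-3})$, this is convolution with a periodic kernel $\mathcal K_\Omega$ whose second derivative is a uniformly bounded measure. The kernel depends continuously on $\Omega$ in the supremum norm, and

$$\|\mathcal G_\Omega u\|_{C^1}\lesssim\|u\|_1,\qquad \|(\mathcal G_\Omega u)''\|_\infty\lesssim\|u\|_\infty. \tag{13}$$

On $[0,2\pi P]$, the kernel $\mathcal K_1$ is the periodization of $g1_{[0,\infty)}$ plus a combination of $s\sin s$, $\sin s$ and $\cos s$. Hence $\mathcal K_1(2\pi j)=\mathsf g_j+\text{const}$.

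*Step 3: the nonlinearity.* For small $\varepsilon>0$, let $\mathcal Y$ be the set of $2\pi P$-periodic functions $\tilde y$ satisfying $\|\tilde y\|_{C^1}\le\varepsilon^{2/3}$, $\operatorname{Lip}(\tilde y')\le1/4$ and

$$\Big|\tilde y(2\pi j)+\varepsilon\sum_i\mathcal K_1(2\pi(j-i))x_i^\circ\Big|\le\frac{\varepsilon\Gamma}4\quad\text{for all }j.$$

This set is nonempty, convex and compact in $C^1$. For $\tilde y\in\mathcal Y$, the function $y=\cos s+\tilde y$ is uniformly strongly concave on $|s-2\pi j|\le1$. Its maximum there is $a_j=1+\tilde y(2\pi j)+O(\varepsilon^{4/3})$. Thus distinct peaks differ by at least $\varepsilon\Gamma/3$.

Fix a smooth bump $\beta\ge0$ supported in $[-1,1]$ with $\beta(0)=1$. Given $(\tilde y,\tau)$, define

$$\varphi(\zeta)=\varepsilon^2\zeta+\sum_jc_j\,\beta\Big(\frac{\zeta-a_j}{\varepsilon^{3/2}}\Big),\qquad c_j\int_{|s-2\pi j|\le1}\beta\Big(\frac{y-a_j}{\varepsilon^{3/2}}\Big)ds=\varepsilon x_j^\tau.$$

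The integral is of order $\varepsilon^{3/4}$, so $c_j\asymp\varepsilon^{1/4}$. Hence $\varepsilon^2\le\varphi(\zeta)/\zeta\le k/2$ for small $\varepsilon$.

A lower peak misses the $j$th bump. A higher peak crosses it at speed $\gtrsim\sqrt\varepsilon$ and receives an impulse of only $O(\varepsilon^{5/4})$. Therefore $u=\varphi(y)$ satisfies $\|u\|_\infty\lesssim\varepsilon^{1/4}$, $\|u\|_1\lesssim\varepsilon$ and

$$\oint uv\,ds=\varepsilon\sum_jx_j^\tau v(2\pi j)+o(\varepsilon), \tag{14}$$

uniformly in $(\tilde y,\tau)$ and in periodic test functions $v$ with bounded supremum and Lipschitz constant.

*Step 4: closing the loop.* By (14), $\operatorname{Re}u_1\asymp\varepsilon$ and $\operatorname{Im}u_1=o(\varepsilon)$. Also

$$-1/G(\mathrm i\Omega)=(\Omega^2-1)/\gamma+O((\Omega-1)^2).$$

There are therefore $\Omega>1$ with $\Omega-1=O(\varepsilon)$ and a real $\delta=o(\varepsilon)$, both continuous in $(\tilde y,\tau)$, such that $u^\delta=u+\delta\sin s$ has coefficient $-1/(2G(\mathrm i\Omega))$ at $\nu=1$. Consider the continuous map

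$$(\tilde y,\tau)\longmapsto\big(-\mathcal G_\Omega u,\ \text{the point of }[-1,1]\text{ nearest to }\tau-\delta\big).$$

By (13) and (14), it maps $\mathcal Y\times[-1,1]$ into itself if the segment is short enough and $\varepsilon$ is small. Schauder's theorem gives a fixed point. No input frequency $\Omega\nu$ equals $\pm1$, so at this fixed point (7) has a periodic solution with input $u^\delta$ and output $y$.

It remains to show $\delta=0$. Since $\oint\varphi(y)\,dy=0$ and $\tilde y$ has no component at $\nu=\pm1$,

$$\oint u^\delta\,dy=-\pi P\delta.$$

On the other hand, the oscillator in (7) does no net work over a period. The remaining part of $\dot y$ is the causal convolution of $-u^\delta$ with $h(t)\cos t$. Symmetrizing this kernel and using (14) gives

$$\oint u^\delta\,dy=-\tfrac12\varepsilon^2\big(\mathsf Q(x^\tau)+o(1)\big).$$

If $\delta>0$, the fixed-point condition forces $\tau=-1$, and the two identities contradict $\mathsf Q(x^{-1})<0$. If $\delta<0$, it forces $\tau=1$, and they contradict $\mathsf Q(x^1)>0$. Hence $\delta=0$, and (3) has a nonconstant periodic solution. This completes the proof of Theorem 1. ∎

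## V. CONCLUSIONS

We have shown that continuous-time absolute stability with one time-invariant scalar nonlinearity in an open sector is undecidable, at a fixed order and with coefficients algebraic over $\mathbb Q(\pi,e^\pi)$. The same holds for convergence of momentum flows on univariate or separable losses under the strict Regularity Condition with $\mu\lambda$ close to 1. For these problems, no effective refinement of LMI certificates can remove all conservatism. The order in our construction is very large. The proof leaves open the smallest order at which undecidability occurs, and whether rational coefficients suffice.
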